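# A Homogeneous Model for $P_*$ Complementarity Problems over Arbitrary Proper Cones

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Interior point theory has been carried beyond linear programming in two directions: from the orthant to general convex cones [13], and from monotone complementarity problems (CPs) to $P_*(\kappa)$ CPs [8]. Yoshise [18], after adapting the homogeneous model of Andersen and Ye [2] to $P_*$ functions, asked for a $P_*$ property over cones and for a homogeneous algorithm to go with it.

$P$-properties over symmetric cones are studied in [3, 6], a homogeneous model for monotone problems over such cones in [19], and nonlinear nonmonotone problems over the orthant in [7, 10]. The established extension of $P_*(\kappa)$ to cones is the Cartesian one [11]. It compares the factors of a product cone, so it reduces to monotonicity when the cone is irreducible. Polynomial algorithms are also known under the Minty condition [1], which $P_*$ problems need not satisfy.

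In this article we join the two directions for every proper cone. The results are as follows.

**(a)** We define $P_*(\kappa)$ by a duality gap inequality, imposed on the function and on its transposed Jacobians. The class is the classical one over the orthant and contains the Cartesian class. Among matrices, its interior consists exactly of those $M$ for which the linear CPs of $M$ and of $M^T$ have unique solutions depending Lipschitz continuously on the constant term.

**(b)** The central trajectory does not survive. For every nonsymmetric proper cone and every logarithmically homogeneous self-concordant barrier, some linear $P_*$ problem has two central points with the same parameter.

**(c)** Nevertheless, a homogeneous algorithm solves every solvable, continuously differentiable $P_*(\kappa)$ problem. It needs $\kappa$, a barrier and its conjugate, but no feasible point and no big-$\mathcal M$ parameter. Its homogenizing variable stays away from zero if and only if a solution exists.

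**(d)** Let $\nu$ be the barrier parameter. For a linear $P_*(\kappa)$ problem, the algorithm finds an $\varepsilon$-solution, or proves that no solution has size at most $R$, after solving $O((1+\kappa)^4\nu^3L)$ linear systems. Here $L$ is logarithmic in $R/\varepsilon$ and in the initial residual. A polynomial bound also holds for nonlinear functions under a scaled Lipschitz condition.

The exponents in (d) are larger than those known for the orthant [8, 12]; the contribution is the range of problems covered. The main tool, Lemma 3.3, shows that every nearly stationary point of a nonconvex barrier function is well centered. It is a quantitative conic form of the theorem of Cottle, Pang and Venkateswaran [4] on stationary points of the gap function. Our descent steps follow the potential reduction idea of Kojima, Megiddo and Ye [9].

## 2 Complementarity problems over cones

Let $K\subset\mathbb R^n$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior. Let $K^*$ be its dual. We write $\preceq$ and $\preceq_*$ for the orders induced by $K$ and $K^*$. The problem is

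$$\text{(CP)}\qquad\text{Find }(x,s)\in K\times K^*\quad\text{s.t. } s=f(x),\ \ x^Ts=0,$$

where $f:K\to\mathbb R^n$ is continuous, and continuously differentiable on $\operatorname{int}K$. The problem is *strictly feasible* if $f(x)\in\operatorname{int}K^*$ for some $x\in K$. The cone is *symmetric* if it is self-dual for some inner product and its automorphisms act transitively on its interior.

A *representation* of $(u,v)\in\mathbb R^{2n}$ consists of two points $(x^1,s^1),(x^2,s^2)\in K\times K^*$ with $u=x^1-x^2$ and $v=s^1-s^2$. Its *gap* and its *cross term* are

$$g:=(x^1)^Ts^1+(x^2)^Ts^2,\qquad g^\times:=(x^1)^Ts^2+(x^2)^Ts^1 .$$

Thus $u^Tv=g-g^\times$. Let $p(u,v)$ be the infimum of $g$ over all representations.

**Definition 2.1** *Let $\kappa\ge0$.*

**(i)** *$f$ is a column $P_*(\kappa)$ function over $K$ if $u^Tv+4\kappa\,p(u,v)\ge0$ whenever $(u,v)=(x-x',f(x)-f(x'))$ with $x,x'\in K$.*

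**(ii)** *$f$ is a $P_*(\kappa)$ function over $K$ if, in addition, the linear map $f'(x)^T$ is column $P_*(\kappa)$ for every $x\in\operatorname{int}K$.*

We write $P_*$ when the value of $\kappa$ is not specified. Throughout, $C:=1+4\kappa$. Condition (i) says that every representation of every such $(u,v)$ satisfies

$$g^\times\le Cg. \tag{1}$$

The definition is invariant under positive scaling of $f$. It is also invariant under changes of coordinates $(x,s)\mapsto(Ax,A^{-T}s)$.

**Lemma 2.2** **(i)** *Let $K=K_1\times\dots\times K_m$. Suppose that $f$ is Cartesian $P_*(\kappa)$, that is, its differences $(u,v)$ satisfy $u^Tv+4\kappa\sum_j\max\{u_j^Tv_j,0\}\ge0$. Then $f$ is $P_*(\kappa)$. In particular, monotone functions are $P_*(0)$.*

**(ii)** *For $K=\mathbb R^n_+$, Definition 2.1 gives the classical $P_*(\kappa)$ functions.*

**(iii)** *If $K$ is symmetric, every column $P_*(\kappa)$ function is $P_*(\kappa)$.*

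*Proof.* Fix a nonsingular matrix $A$, and suppose that all differences of $f$ satisfy

$$u^Tv+\kappa\|Au+A^{-T}v\|^2\ge0. \tag{2}$$

By differentiation, (2) holds for $v=Ju$, where $J=f'(x)$. With $N=A^{-T}JA^{-1}$, this reads $\|(I-N)w\|^2\le C\|(I+N)w\|^2$ for all $w$. Equivalently, $I+N$ is nonsingular and $\|(I-N)(I+N)^{-1}\|^2\le C$. This condition is invariant under transposition, so (2) also holds for $v=J^Tu$. (Over the orthant, the resulting invariance is Väliaho's theorem [17], and an operator norm proof is given in [12].)

(i) In each block, the infimum of $\|A_ju_j\|^2+\|A_j^{-T}v_j\|^2$ over nonsingular $A_j$ is $2|u_j^Tv_j|$. Indeed, nonorthogonal vectors can be made parallel and of equal length, and orthogonal ones can both be made small. Hence

$$4\sum_j\max\{u_j^Tv_j,0\}=\inf_A\|Au+A^{-T}v\|^2,$$

where $A$ ranges over nonsingular block diagonal matrices. So the Cartesian inequality passes to $f'(x)^T$. Finally, $p(u,v)\ge\sum_j\max\{u_j^Tv_j,0\}$, because the gap and the cross term are nonnegative in each block.

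(ii) Splitting $u$ and $v$ into positive and negative parts shows that $p(u,v)=\sum_i\max\{u_iv_i,0\}$. Now apply (i).

(iii) It suffices to show that $4p(u,v)=\inf_A\|Au+A^{-T}v\|^2$ over the automorphisms $A$ of $K$. Take $K$ to be the cone of squares of a Euclidean Jordan algebra with the trace inner product [5]. Let $u=\sum\lambda_ic_i$ and $v=\sum\lambda'_jc'_j$ be spectral decompositions. The matrix $(c_i^Tc'_j)$ is doubly stochastic, so

$$\|u+v\|^2=\sum_{i,j}c_i^Tc'_j\,(\lambda_i+\lambda'_j)^2\ge4(u_+^Tv_++u_-^Tv_-)\ge4p(u,v).$$

Since $p$ is invariant under automorphisms, this gives one inequality.

For the other, take a representation, which we may perturb into the interior. Nesterov–Todd scaling [14] gives an automorphism $A$ with $A(x^1+x^2)=A^{-T}(s^1+s^2)=:w$. By self-duality, $\|Au\|\le\|w\|$ and $\|A^{-T}v\|\le\|w\|$. Since $\|w\|^2=g+g^\times$,

$$\|Au+A^{-T}v\|^2\le2(g+g^\times)+2(g-g^\times)=4g.\qquad\blacksquare$$

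Over the orthant, the interior of the set of $P_*$ matrices is the set of $P$ matrices. This fact has an exact conic counterpart. Call $M$ *Lipschitzian GUS* (globally uniquely solvable) if (CP) with $f(x)=Mx+q$ has exactly one solution $x(q)$ for every $q$, and $x(\cdot)$ is Lipschitz continuous.

**Theorem 2.3** **(i)** *If $M$ is Lipschitzian GUS with constant $\Lambda$, then $M$ is column $P_*(\kappa)$ with $\kappa=(1+2\Lambda\|M\|)^2/2$.*

**(ii)** *The interior of the set of column $P_*$ matrices is the set of Lipschitzian GUS matrices. Hence $M$ is interior to the $P_*$ matrices if and only if $M$ and $M^T$ are Lipschitzian GUS.*

*Proof.* Let $\pi$ be the Euclidean projection onto $K$, and put $\pi^*(a):=\pi(a)-a$. By Moreau's decomposition, $a\mapsto(\pi(a),\pi^*(a))$ is a bijection onto the complementary pairs in $K\times K^*$.

(i) Put $m=\|M\|>0$ and take a representation of $(u,Mu)$. For $j=1,2$, the points $\hat x^j=\pi(x^j-s^j/m)$ and $\hat s^j=s^j-m(x^j-\hat x^j)$ are complementary. Writing $d_j=\|x^j-\hat x^j\|$, we get

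$$md_j^2=(x^j-\hat x^j)^T(s^j-\hat s^j)\le(x^j)^Ts^j .$$

The point $\hat x^j$ solves the problem with $q^j=\hat s^j-M\hat x^j$, and $\|q^1-q^2\|\le2m(d_1+d_2)$. Therefore $\|u\|\le(1+2\Lambda m)(d_1+d_2)$, and

$$-u^TMu\le m\|u\|^2\le2(1+2\Lambda m)^2g .$$

(ii) The Lipschitzian GUS property passes from $M$ to $M'$ if $\Lambda\|M'-M\|<1$, because $z\mapsto x(q+(M'-M)z)$ is then a contraction. Together with (i), this gives one inclusion.

Conversely, suppose that every $M'$ with $\|M'-M\|<r$ is column $P_*$. We claim that every difference $(u,v)$ of two complementary pairs satisfies $\|v-Mu\|\ge r\|u\|$. A difference violating this inequality has $v=M'u$ for some such $M'$, so its cross term vanishes by (1).

Suppose a violation is given by $u=\pi(a+d)-\pi(a)$ and $v=u-d$. Then $u\ne0$, and the violation persists for all pairs of points from small balls around $a$ and $a+d$. Let $X_1,S_1$ be the spans of the values of $\pi,\pi^*$ on the first ball, and let $X_2,S_2$ be the spans on the second. Then

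$$X_1\perp S_2,\qquad X_2\perp S_1,\qquad X_j+S_j=\mathbb R^n .$$

Counting dimensions gives $S_2=X_1^\perp$, $X_2=S_1^\perp$ and $X_j\oplus S_j=\mathbb R^n$. Thus on the $j$th ball, $\pi$ is the linear projection onto $X_j$ along $S_j$. Complementarity on an open set forces $X_j\perp S_j$, so the two projections coincide.

It follows that the closed set $\{a':\pi(a'+d)-\pi(a')=u\}$ is also open, and so equals $\mathbb R^n$. Taking $a'$ with $a',a'+d\in-K^*$ gives $u=0$, a contradiction.

By the claim, $G:=\pi^*-M\pi$ satisfies $\|G(a)-G(a')\|\ge c\|a-a'\|$ for some $c>0$. Its image is closed, and it is open by invariance of domain. Hence $G$ is a bijection with Lipschitz inverse, and $x(q)=\pi(G^{-1}(q))$. $\blacksquare$

The following family contains nonmonotone $P_*$ matrices over every proper cone with $n\ge2$.

**Lemma 2.4** *Let $b,c\in\operatorname{int}K^*$ and $\delta>0$. For all sufficiently small $\epsilon>0$, the matrix $M=bc^T+\delta(bb^T+cc^T)+\epsilon I$ is $P_*$.*

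*Proof.* Suppose $u^TMu<0$, and put $y_1=b^Tu$, $y_2=c^Tu$. After scaling $u$, we may assume $y_1^2+y_2^2=1$ and $y_2>0$. Then $u^TMu=y_1y_2+\delta+\epsilon\|u\|^2$. This gives $y_2>\delta$, $\|\epsilon u\|\le\sqrt\epsilon$ and $u^TMu\ge-1/2$. Hence, for $\epsilon$ small independently of $u$,

$$Mu=(y_2+\delta y_1)b+\delta y_2c+\epsilon u\succeq_*\tfrac12\delta^2c .$$

Every representation of $(u,Mu)$ therefore has $s^1\succeq_*\delta^2c/2$ and $c^Tx^1\ge y_2>\delta$. So $p(u,Mu)\ge\delta^3/2$, and we may take $4\kappa=\delta^{-3}$. Exchanging $b$ and $c$ gives the same for $M^T$. $\blacksquare$

## 3 A new homogeneous model

Fix $e\in\operatorname{int}K^*$. We use the model

$$\text{(HCP)}\qquad\text{Find }(x,\tau,s,\theta)\quad\text{s.t. } s=h_{\tau,\theta}(x):=\tau f(x/\tau)+\theta e,$$
$$x\in K,\quad s\in K^*,\quad\tau>0,\quad\theta\ge0,\quad x^Ts+\theta=0 .$$

Its constraints are invariant under positive scaling, and a solution gives the solution $(x/\tau,s/\tau)$ of (CP).

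The perspective map $\tau f(x/\tau)$ is taken from [2]. We omit the additional row $-x^Tf(x/\tau)$ used there, and the algorithm controls $\tau$ by rescaling instead. In the model of [18], the bound on $\kappa$ deteriorates with the ratios of $n$ homogenizing variables. Here $\kappa$ does not change.

**Lemma 3.1** *If $f$ is $P_*(\kappa)$, then so is $h_{\tau,\theta}$ for all $\tau>0$ and $\theta\ge0$.*

*Proof.* The differences $(u,v)$ of $h_{\tau,\theta}$ are $\tau$ times those of $f$, and $h_{\tau,\theta}'(x)=f'(x/\tau)$. $\blacksquare$

**Lemma 3.2** *Let $f$ be column $P_*(\kappa)$. Suppose that $\bar x\in K$, $c\ge0$ and $R>0$ satisfy*

$$f(\bar x)\succeq_*ce,\qquad e^T\bar x\le R,\qquad\bar x^Tf(\bar x)\le cR. \tag{3}$$

*If $\tau,\theta>0$, $x\in K$, $s=h_{\tau,\theta}(x)\in K^*$ and $x^Ts\le\gamma\theta$, then $e^Tx\le C(\gamma+\tau R)$.*

*Proof.* Apply (1) to the points $(x,s)$ and $(\tau\bar x,\tau f(\bar x)+\theta e)$ on the graph of $h_{\tau,\theta}$. Their cross term is at least $(c\tau+\theta)e^Tx$. Their gap is at most $\gamma\theta+\tau R(c\tau+\theta)$. $\blacksquare$

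A solution with $e^T\bar x\le R$ satisfies (3) with $c=0$. A strictly feasible point satisfies (3) with some $c>0$ and some $R$.

Let $F$ be a self-concordant barrier for $K$ with $F(tx)=F(x)-\nu\log t$. Every proper cone has one with $\nu=O(n)$. The conjugate $F_*(s):=\sup_x\{-x^Ts-F(x)\}$ is a barrier of the same kind for $K^*$, with the same $\nu\ge1$ [13]. Define

$$\sigma(x):=-F'(x)\in\operatorname{int}K^*,\qquad\xi(s):=-F_*'(s)\in\operatorname{int}K,$$
$$\|u\|_x:=(u^TF''(x)u)^{1/2},\qquad\|v\|^*_s:=(v^TF_*''(s)v)^{1/2}.$$

We use the following facts, together with their versions with $K$ and $K^*$ exchanged.

- **(B1)** We have $x^T\sigma(x)=\nu$, $\sigma(tx)=\sigma(x)/t$ and $\xi(\sigma(x))=x$. Also $F(x)+F_*(\sigma(x))=-\nu$ and $F_*''(\sigma(x))=F''(x)^{-1}$.
- **(B2)** We have $\pm u\preceq\|u\|_x\,x$. If $\|u\|_x<1$, then $x+u\in\operatorname{int}K$ and $\sigma(x+u)\preceq_*\sigma(x)/(1-\|u\|_x)$. If $\|u\|_x\le1/2$, then $F(x+u)\le F(x)-\sigma(x)^Tu+\|u\|_x^2$.
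- **(B3)** If $\pm u\preceq a$, then $\|u\|_x\le\sigma(x)^Ta$. In particular, $a\preceq(\sigma(x)^Ta)\,x$ for $a\in K$.
- **(B4)** We have $|u^Tv|\le(x^Ts)\|u\|_x\|v\|_s^*$.

These follow directly from [13, Chapter 2]. The bound on $\sigma(x+u)$ comes from $\|\sigma(x+u)-\sigma(x)\|^*_{\sigma(x)}\le\|u\|_x/(1-\|u\|_x)$. For (B3), apply the standard inequality $\|w\|_x\le\sigma(x)^Tw$, valid for $w\in K$, to $w=a\pm u$. For (B4), take $u,v$ of unit norm, add the inequalities $(x+u)^T(s+v)\ge0$ and $(x-u)^T(s-v)\ge0$, and repeat with $-v$.

For interior points $x,s$ and $\mu>0$, define a proximity measure, related to the gradient measure of [14], and a potential:

$$D_\mu(x,s):=\frac{x^Ts}{\mu}+\mu\,\sigma(x)^T\xi(s),\qquad\Phi_\mu(x,s):=\frac{x^Ts}{\mu}+F(x)+F_*(s)+\nu\log\mu .$$

By (B3),

$$D_\mu(x,s)\le\gamma\quad\Longrightarrow\quad\mu\xi(s)\preceq\gamma x,\quad\mu\sigma(x)\preceq_*\gamma s. \tag{4}$$

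Conjugacy gives $F(x)+F_*(s)\ge-x^Ts/t-\nu\log t$ for all $t>0$. Apply this at $(x,s)$ with $t=\mu$ and $t=2\mu$, and at $(\xi(s),\sigma(x))$ with $t=1/\mu$. With (B1), we obtain

$$\max\Big\{0,\ \frac{x^Ts}{2\mu}-\nu\Big\}\le\Phi_\mu(x,s)\le D_\mu(x,s)-2\nu. \tag{5}$$

From now on, $\Gamma:=24C\nu$.

**Lemma 3.3** *Let $J^T$ be column $P_*(\kappa)$, and let $y\in\operatorname{int}K$, $t\in\operatorname{int}K^*$ and $\mu>0$. Let $u$ solve the positive definite system*

$$\big(F''(y)+J^TF_*''(t)J\big)u=\sigma(y)-t/\mu+J^T\big(\xi(t)-y/\mu\big), \tag{6}$$

*and put $\delta:=\big(\|u\|_y^2+(\|Ju\|_t^*)^2\big)^{1/2}$. If $\delta\le1/2$, then $D_\mu(y,t)\le\Gamma/2$.*

*Proof.* Put $\sigma'=\sigma(y)-F''(y)u$ and $\xi'=\xi(t)-F_*''(t)Ju$. By (B1) and (B2),

$$\tfrac12\sigma(y)\preceq_*\sigma'\preceq_*\tfrac32\sigma(y),\qquad\tfrac12\xi(t)\preceq\xi'\preceq\tfrac32\xi(t).$$

Equation (6) says that $\sigma'-t/\mu=J^T(y/\mu-\xi')$. We may therefore apply (1), for the matrix $J^T$, to the points $(y/\mu,\sigma')$ and $(\xi',t/\mu)$. After multiplication by $\mu$, this gives

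$$\frac{y^Tt}{\mu}+\frac\mu4\,\sigma(y)^T\xi(t)\le C\,(y^T\sigma'+t^T\xi')\le3C\nu .$$

Hence $D_\mu(y,t)\le12C\nu$. $\blacksquare$

## 4 Main results

We first show that the usual central trajectory is not available. A *central point* with parameter $\mu$ is a solution of $f(x)=\mu\sigma(x)$. The Newton matrix of this equation is $f'(x)+\mu F''(x)$.

**Theorem 4.1** *Suppose that $K$ is not symmetric, and let $F$ be any barrier as in Section 3. Then there is a $P_*$ matrix $M$ with the following properties.*

**(i)** *For some $q$, the function $Mx+q$ has two distinct central points with $\mu=1$.*

**(ii)** *For some $q$, it has a central point at which the Newton matrix is singular.*

*Proof.* We first show that $F''(x)K\ne K^*$ for some $x$; compare the discussion of barriers with negative curvature in [15]. Suppose otherwise. Then $K$ is self-dual for the inner product given by $F''(x)$, and each $F''(x)^{-1}F''(z)$ is an automorphism of $K$. Since $F'''(x)[x]=-2F''(x)$, the map $z\mapsto F''(x)^{-1}F''(z)x$ has derivative $-2I$ at $z=x$. Thus every orbit in $\operatorname{int}K$ is open. By connectedness there is only one orbit, so $K$ is symmetric, a contradiction.

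Fix $x$ such that $H:=F''(x)$ has $HK\ne K^*$. We construct a $P_*$ matrix with $\det(M+H)<0$.

Suppose first that $H^{-1}K^*\not\subset K$. Then there are $b,c\in\operatorname{int}K^*$ with $c^TH^{-1}b<-1$, so $\det(H+bc^T)<0$. Take $M$ from Lemma 2.4, with $\delta$ and then $\epsilon$ small.

Otherwise $HK\not\subset K^*$. The same construction over $K^*$ gives independent $b,c\in\operatorname{int}K$ and a matrix

$$N=\epsilon I+UAU^T,\qquad U=(b,c),\qquad A=\begin{pmatrix}\delta&1\\0&\delta\end{pmatrix},$$

which is $P_*$ over $K^*$ and has $\det(H^{-1}+N)<0$. For small $\epsilon$, we have $\det N=\epsilon^{n-2}\det(\epsilon I+AU^TU)>0$. Inequality (1) treats the two cones symmetrically, so $M:=N^{-1}$ is $P_*$ over $K$. The matrix $M+H=N^{-1}(H^{-1}+N)H$ has negative determinant.

Now let $G(z)=Mz-\sigma(z)$. The determinant of $G'(tx)=M+t^{-2}H$ is negative at $t=1$ and positive for small $t>0$. It therefore vanishes at some $t$, and $q=-G(tx)$ gives (ii).

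An injective continuous map on a connected open subset of $\mathbb R^n$ has constant local degree. Hence $G$ is not injective, which gives (i). $\blacksquare$

We therefore work with the whole region $D_\mu\le\Gamma$ in place of a trajectory.

**Assumption 4.2** *$f$ is a $P_*(\kappa)$ function over $K$, and $\kappa$ is known.*

**Assumption 4.3** *There is $\lambda\ge0$ such that, for all $x\in\operatorname{int}K$ and $\|u\|_x\le1/2$,*

$$\|f(x+u)-f(x)-f'(x)u\|^*_{\sigma(x)}\le\lambda\,\|u\|_x\,\|f'(x)u\|^*_{\sigma(x)} .$$

Assumption 4.3 is used only to count steps, and $\lambda$ need not be known. It follows from the usual scaled Lipschitz inequality, whose right-hand side is $\lambda|u^Tf'(x)u|$ (cf. [2]). By homogeneity of the local norms, it passes from $f$ to $h_{\tau,\theta}$ with the same $\lambda$.

**Centering procedure.** The input is a map $h=h_{\tau,\theta}$, a number $\mu>0$, and an interior pair $(\hat x,\hat s)$ with $\hat s=h(\hat x)$ and $D_\mu(\hat x,\hat s)\le2\Gamma$. Let $\beta:=0$ if $f$ is affine, and $\beta:=1/(45C\Gamma^2)$ otherwise. Start with $\alpha:=1/(13\Gamma)$.

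1. Set $(y,t):=((1-\beta)\hat x,\hat s)$.
2. Compute $u$ and $\delta$ as in Lemma 3.3, with $J=h'(y+\beta\hat x)$. If $\delta>1/2$, add $(\alpha/\delta)(u,Ju)$ to $(y,t)$ and repeat this step.
3. Put $x:=y+\beta\hat x$ and $s:=h(x)$. If $s\in\operatorname{int}K^*$ and $D_\mu(x,s)\le\Gamma$, return $(x,s)$. Otherwise halve $\alpha$ and go to 1.

The vector $t$ is updated linearly, so it may drift away from the value of $h$. The shift $\beta\hat x$ keeps the evaluation points away from the boundary, which lets us control this drift.

**Theorem 4.4** *Under Assumption 4.2, the centering procedure terminates. If Assumption 4.3 also holds, it solves $O(\Gamma^2+\lambda\Gamma^{10})$ systems (6).*

*Proof.* Consider a run with fixed $\alpha$. Denote its iterates by $(y^j,t^j)$ and its increments by $(u^j,v^j)$, so that $\|u^j\|_{y^j}^2+(\|v^j\|^*_{t^j})^2=\alpha^2$.

*Length of a run.* Initially $D_\mu\le2\Gamma/(1-\beta)\le3\Gamma$. As long as $\Phi_\mu$ has not increased, (5) gives

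$$(y^j)^Tt^j\le6\Gamma\mu. \tag{7}$$

By (6), the derivative of $\Phi_\mu$ along $(u^j,v^j)$ is $-\alpha\delta$. By (B2), (B4) and (7), the next iterate is interior, and $\Phi_\mu$ changes by at most

$$-\alpha/2+(3\Gamma+1)\alpha^2\le-\alpha/4. \tag{8}$$

So (7) holds throughout. By (5), the run makes at most $12\Gamma/\alpha$ updates. By Lemma 3.3, its last iterate has $D_\mu(y,t)\le\Gamma/2$.

If $f$ is affine, then $t=h(y)$ and the first run is accepted. From now on let $\beta>0$.

*The drift.* Put $z^j=y^j+\beta\hat x$ and $d^j=h(z^j)-t^j$. Then $d^0=0$, and

$$r^j:=d^{j+1}-d^j=h(z^j+u^j)-h(z^j)-h'(z^j)u^j .$$

We show by induction that, for sufficiently small $\alpha$,

$$\pm d^j\preceq_*\frac{j\alpha}{12\Gamma}\,\beta\hat s\preceq_*\beta\hat s. \tag{9}$$

Suppose (9) holds at $j$. The points $(y^j,t^j)$ and $((1-\beta)\hat x,\hat s-d^j)$ then form a representation of $(z^j-\hat x,h(z^j)-h(\hat x))$. Its gap is at most $8\Gamma\mu$. By (1),

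$$(y^j)^T\hat s+\hat x^Tt^j\le\frac{8C\Gamma\mu}{1-\beta}\le9C\Gamma\mu. \tag{10}$$

Since $z^j\succeq\beta\hat x$, inequality (10) confines $z^j$ to a compact subset of $\operatorname{int}K$ that does not depend on $j$ or $\alpha$. Also $\pm u^j\preceq\alpha y^j$, so $u^j=O(\alpha)$ uniformly. Continuous differentiability gives $r^j=o(\alpha)$ uniformly. Thus, for sufficiently small $\alpha$,

$$\pm r^j\preceq_*\frac{\alpha\beta}{12\Gamma}\,\hat s, \tag{11}$$

which is the induction step.

Under Assumption 4.3 we can say how small $\alpha$ must be. By (B3), (7) and (10),

$$\|u^j\|_{z^j}\le\alpha\,\sigma(z^j)^Ty^j\le\alpha\nu\le\tfrac12,\qquad\|v^j\|^*_{\sigma(z^j)}\le\alpha\,(z^j)^Tt^j\le7\alpha\Gamma\mu .$$

Hence $\pm r^j\preceq_*7\lambda\nu\Gamma\mu\alpha^2\,\sigma(z^j)$. Next, $\hat x^T\sigma(z^j)\le\nu/\beta$, so (B3) and (4) give

$$\sigma(z^j)\preceq_*\big(\xi(\hat s)^T\sigma(z^j)\big)\hat s\preceq_*\frac{2\Gamma\nu}{\beta\mu}\,\hat s .$$

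Therefore (11) holds whenever

$$168\,\lambda\nu^2\Gamma^3\alpha\le\beta^2. \tag{12}$$

*Acceptance.* Suppose (9) holds at the last iterate $(y,t)$, with drift $d$. By (B3), (4) and (10), both $\|\beta\hat x\|_y$ and $\|d\|_t^*$ are at most

$$\beta\cdot\frac{\Gamma}{2\mu}\cdot9C\Gamma\mu=\frac1{10}.$$

By (B2), the point $s=t+d$ is interior, and $D_\mu(x,s)\le(10/9)^2D_\mu(y,t)\le\Gamma$. So the run is accepted.

The bounds on the lengths of successive runs form a geometric sequence. By (12), their sum is $O(\Gamma^2+\lambda\nu^2\Gamma^4/\beta^2)=O(\Gamma^2+\lambda\Gamma^{10})$. $\blacksquare$

We now give the algorithm for (HCP). Choose any $x^0\in\operatorname{int}K$, and set

$$e:=\sigma(x^0),\qquad\tau^0:=1,\qquad\theta^0:=\max\{1,\,2\|f(x^0)\|_e^*\},\qquad s^0:=f(x^0)+\theta^0e .$$

Let $\eta:=1/(4C\Gamma^2)$. Each iteration makes one of two updates to $(x,\tau,s,\theta)$.

- **Scaling.** If $e^Tx>2C\Gamma$, divide $(x,\tau,s,\theta)$ by $2$.
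- **Reduction.** Otherwise, replace $(s,\theta)$ by $(s-\eta\theta e,(1-\eta)\theta)$.

It then applies the centering procedure with $h=h_{\tau,\theta}$ and $\mu=\theta$. Denote the resulting sequence by $(x^k,\tau^k,s^k,\theta^k)$.

We call $(x,s)\in K\times K^*$ an *$\varepsilon$-solution* of (CP) if $x^Ts\le\varepsilon$ and $s=f(x)+\omega e$ for some $\omega\in[0,\varepsilon]$. We work in exact arithmetic and count the systems (6). Each system is accompanied by $O(1)$ cone membership tests and evaluations of $f$, of $f'$, and of the first two derivatives of $F$ and $F_*$.

**Theorem 4.5** *Let $K$ be any proper cone, and suppose that Assumption 4.2 holds.*

**(i)** *The algorithm is well defined, and $D_{\theta^k}(x^k,s^k)\le\Gamma$ for all $k$.*

**(ii)** *(CP) has a solution if and only if $\lim_k\tau^k>0$. In that case the sequence is bounded, and every limit point of $(x^k/\tau^k,s^k/\tau^k)$ solves (CP). This case occurs whenever (CP) is strictly feasible.*

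**(iii)** *Let $\varepsilon\in(0,1)$, $R\ge\Gamma$ and $L:=1+\log(R\theta^0/\varepsilon)$. Within $O((1+\kappa)^3\nu^2L)$ iterations, either $(x^k/\tau^k,s^k/\tau^k)$ is an $\varepsilon$-solution, or $\tau^k<\Gamma/(2R)$. In the latter case (CP) has no solution with $e^Tx\le R$.*

**(iv)** *If $f$ is affine, the iterations in (iii) solve $O((1+\kappa)^4\nu^3L)$ linear systems in total. If $f$ satisfies Assumption 4.3, the total is*

$$O\Big(\big((1+\kappa)^5\nu^4+\lambda(1+\kappa)^{13}\nu^{12}\big)L\Big).$$

The numbers $\varepsilon$ and $R$ enter only the stopping rule. They do not affect the iterates.

*Proof.* (i) By (B1) and (B2), $s^0$ is interior and $D_{\theta^0}(x^0,s^0)\le\frac32\nu+2\nu\le\Gamma$.

Suppose $D_\theta(x,s)\le\Gamma$. Both updates preserve the equation $s=h_{\tau,\theta}(x)$. A scaling halves the first term of $D_\theta$ and doubles the second. In a reduction, (B3) and (4) give

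$$\|\eta\theta e\|_s^*\le\eta\theta\,\xi(s)^Te\le\eta\Gamma\,e^Tx\le\tfrac12. \tag{13}$$

By (B2), the new $s$ is interior and neither term of $D_\theta$ more than doubles. In both cases Theorem 4.4 applies.

(ii) Suppose (CP) is solvable or strictly feasible. Then (3) holds for some $\bar x$, $c$ and $R\ge\Gamma$. By Lemma 3.2, a scaling can occur only when $\tau R>\Gamma$. Hence

$$\tau^k\ge\Gamma/(2R)\qquad\text{for all }k. \tag{14}$$

Conversely, suppose $\lim_k\tau^k>0$. Then all sufficiently late updates are reductions. So $\tau^k$ is eventually constant, $\theta^k\to0$, and eventually $e^Tx^k\le2C\Gamma$. Since $e\in\operatorname{int}K^*$, the sequence $x^k$ is bounded, and so is $s^k$ by continuity of $f$. Finally, $(x^k)^Ts^k\le\Gamma\theta^k\to0$. Every limit point therefore solves (HCP) and gives a solution of (CP).

(iii) Put $\omega^k=\theta^k/\tau^k$, so that $s^k/\tau^k=f(x^k/\tau^k)+\omega^ke$. A scaling leaves $\omega^k$ unchanged, and a reduction multiplies it by $1-\eta$.

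As long as $\tau^k\ge\Gamma/(2R)$, at most $\log_2(2R/\Gamma)$ scalings have occurred, and

$$(x^k/\tau^k)^T(s^k/\tau^k)\le\Gamma\omega^k/\tau^k\le2R\,\omega^k .$$

Thus $\lceil\eta^{-1}\log(2R\theta^0/\varepsilon)\rceil$ reductions suffice to reach an $\varepsilon$-solution. If instead $\tau^k<\Gamma/(2R)$, then (14) excludes any solution with $e^Tx\le R$.

(iv) The nonlinear bound is the product of the bounds in (iii) and Theorem 4.4.

For affine $f$, we follow $\Phi_\theta(x,s)$ through the whole algorithm. By (5), it starts below $\Gamma$ and is never negative. A scaling increases it by at most $\nu\log2$. In a reduction, $x^Ts/\theta$ increases by at most $\Gamma\eta/(1-\eta)\le1$, and $F_*(s)$ increases by at most $3/4$, by (B2) and (13).

Since $\beta=0$, centering starts at the current pair. By (8), each centering update decreases the potential by at least $1/(52\Gamma)$. The total number of these updates is therefore

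$$O\big(\Gamma(\Gamma+\nu L+C\Gamma^2L)\big)=O(C^4\nu^3L).$$

One further system is solved in each iteration. $\blacksquare$

For $K=\mathbb R^n_+$, Assumption 4.2 is the classical $P_*(\kappa)$ property, by Lemma 2.2. Theorem 4.5(ii) then gives, for the present model, the conclusion that [18] obtains under strict feasibility or under an additional hypothesis on the trajectory.

## 5 Concluding remarks

Polynomial solvability of $P_*(\kappa)$ problems, in the sense of Theorem 4.5, needs neither a product structure nor a Jordan algebra nor a unique central trajectory. The two halves of Definition 2.1 play different parts. The inequality for the transposed Jacobians excludes badly centered stationary points. The inequality for $f$ bounds the iterates and keeps $\tau$ away from zero.

Over symmetric cones, the inequality for $f$ implies the other one. We have not determined whether this holds over every proper cone, even with a larger $\kappa$. We have also not treated the $P_0$ part of the question in [18], nor tried to optimize the exponents.
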